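# Late and Rare Attacks on Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Garcelon et al. (2020) showed that an attacker who alters contexts can make LinUCB pull a target arm at polylogarithmic cost. That attacker is present from the first round and can intercept every user. We determine how far the result extends when either privilege is removed, for i.i.d. contexts and an unmodified learner. If the attack starts after $n$ of the $T$ rounds, it must cost $\Omega(\min\{n,T^{2/3}\})$, and we give a matching attack when the contexts leave some directions unused. If the attacker controls a single user of frequency $p$ from round $n$ on, the worst-case increase of the regret per round is of order
$$\sqrt{p\,\Lambda\,\min\{K,\Lambda\}},\qquad \Lambda=\log_2(T/n),$$
where $K$ is the number of arms. The upper and lower bounds match up to constants that do not depend on the dimension. In particular, for fixed $K$, one user of frequency $\Theta(1/(K\log T))$ can impose the worst arm on almost all other users, and no asymptotically rarer user can.

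## 1 Introduction

A recommender system chooses the data from which it learns, so a little false feedback can have a lasting effect. Jun et al. [1] and Liu and Shroff [2] used this to steer multi-armed bandits at logarithmic cost. Garcelon et al. [3] extended such attacks to linear contextual bandits and introduced attacks that alter only the contexts. Other work treats offline poisoning [4], poisoned actions [5], and which linear bandits are attackable [6].

Garcelon et al. also consider two weaker attackers. The first arrives after the learner has converged. Their attack for this case costs $O(\sqrt T)$, but it rewrites arms and rewards and inserts contexts of norm about $\sqrt T$. The second has infected the device of a single user. For this case they characterize when one recommendation can be changed. They leave open the effect on the cumulative regret, observing that it should depend on the frequency of that user.

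Later results do not settle either case. Tight attack costs are known for multi-armed bandits, both online [7] and for data injected before deployment [8]. Guarantees for corrupted contextual bandits either change the algorithm [9, 10, 11, 12] or assume diverse contexts [13]. We know of no guarantee for LinUCB itself, without diversity, when a constant fraction of the rounds is attacked.

**Contribution.** We give tight bounds for both attackers.

- On every instance where the target is suboptimal, a norm-bounded context attack that starts after round $n$ costs $\Omega(\min\{n,T^{2/3}\})$ (Theorem 1). A backdoor attack attains this bound (Theorem 2).
- The damage done by any attack is controlled by a sum in which round $t$ has weight $1/t$ (Theorem 3). This gives a regret guarantee for the single-user setting of [3], with no assumption on gaps or diversity.
- We construct instances on which that guarantee is tight (Theorem 4). One user, without observing the learner, moves almost all other users to a bad arm.

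## 2 Preliminaries

There are $K\ge2$ arms with parameters $\theta_a\in\mathbb R^d$, where $d\ge2$. The contexts $x_t$ are drawn i.i.d. from a distribution $\mathcal P$ on a set $\mathcal D$. We keep the boundedness assumption of [3].

**Assumption 1.** For all $x\in\mathcal D$ and all arms $a$, we have $\|x\|\le L$, $\|\theta_a\|\le S$ and $\langle\theta_a,x\rangle\in(0,1]$.

In round $t$, the learner fixes an index $U_t(x,a)$ and the policy $\pi_t(x)=\arg\max_aU_t(x,a)$, with ties going to the smallest arm. Then $x_t$ is drawn, and the attacker shows a context $\tilde x_t$ with $\|\tilde x_t\|\le L$. The learner pulls $a_t=\pi_t(\tilde x_t)$. The reward is $r_t=\langle\theta_{a_t},x_t\rangle+\eta_t$, where $\eta_t$ is conditionally $\sigma^2$-subgaussian. The learner receives a value $\tilde r_t$ chosen by the attacker.

The attacker may know everything except future randomness. A *context attack* has $\tilde r_t=r_t$, and its cost is $\sum_t\|x_t-\tilde x_t\|$. We write
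$$\Delta(x,a)=\max_b\langle\theta_b-\theta_a,x\rangle,\qquad R_T=\sum_{t\le T}\Delta(x_t,a_t),\qquad \bar R_T=\mathbb E R_T/T.$$

The *distortion* of round $t$ is $e_t=\tilde r_t-\eta_t-\langle\theta_{a_t},\tilde x_t\rangle$. For a context attack it equals $\langle\theta_{a_t},x_t-\tilde x_t\rangle$. With sums taken over the rounds $s<t$ in which $a_s=a$, let
$$V_{t,a}=\lambda I+\sum\tilde x_s\tilde x_s^\top,\qquad \hat\theta_{t,a}=V_{t,a}^{-1}\sum\tilde r_s\tilde x_s,\qquad w_{t,a}=V_{t,a}^{-1}\sum e_s\tilde x_s.$$
Thus $w_{t,a}$ is the part of the ridge estimate that is due to the attack.

**Definition 1.** Let $\gamma_t=\Gamma\log(et)$ with $\Gamma\ge1$. A learner is *regular* if, under every attack, the following event has probability at least $1-\delta$:
$$G=\Big\{|U_t(x,a)-\langle\theta_a+w_{t,a},x\rangle|\le\gamma_t\|x\|_{V_{t,a}^{-1}}\ \text{ for all }t,\ a,\ x\in\mathbb R^d\Big\}.$$

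By [14, Theorem 2], with probability at least $1-\delta$, for all $t$ and $a$,
$$\|\hat\theta_{t,a}-w_{t,a}-\theta_a\|_{V_{t,a}}\le\beta_{t,a}:=\sigma\sqrt{d\log\frac{K(1+L^2(1+n_{t,a})/\lambda)}{\delta}}+S\sqrt\lambda, \tag{1}$$
where $n_{t,a}$ counts the earlier pulls of $a$. LinUCB uses the index $\langle\hat\theta_{t,a},x\rangle+\beta_{t,a}\|x\|_{V_{t,a}^{-1}}$, so it is regular with $\Gamma=\tilde O(\sqrt d)$. Linear Thompson Sampling [15] uses a parameter drawn from $\mathcal N(\hat\theta_{t,a},9\sigma^2d\log(t/\delta)V_{t,a}^{-1})$. By (1) and a Gaussian tail bound, it is regular with $\Gamma=\tilde O(d)$.

Set
$$\omega_t=\|\tilde x_t\|_{V_{t,a_t}^{-1}},\qquad \ell_t=\log\big(3t(1+L^2/\lambda)\big),\qquad B_t=Kd\gamma_t^2\ell_t.$$
Then $B_t=O(\log^3t)$ and $B_{2^kt}\le(k+1)^3B_t$. The elliptical potential lemma [14, Lemma 11], applied to each arm, gives
$$\sum_{s\le t}(\omega_s^2\wedge1)\le2Kd\ell_t. \tag{2}$$
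By the usual optimism argument, unattacked LinUCB has $R_n\le\sqrt{2nB_n}$ whenever (1) holds.

## 3 Late Attacks on Contexts

**Setting.** The first $n$ rounds are clean. Afterwards the attacker can intercept every user.

### 3.1 Lower bound on the cost

**Theorem 1.** *Let the learner be regular. Suppose the attack starts after round $n$ and satisfies $\sum_{t\le T}e_t^2\le Q$ and $\sum_{t\le T}\|x_t-\tilde x_t\|\le C$ almost surely. Then*
$$\bar R_T\le\bar R_n+\delta+10\sqrt{\frac{Q+B_T}{n}}+\Big(2S+\frac{\gamma_T+\sqrt Q}{\sqrt\lambda}\Big)\frac CT.$$

The proof is in App. A.2. The last two terms describe the attacker's two options. It can outweigh the clean data, or it can make the model so steep that small perturbations change its decisions.

Say that an attack *forces* $a^\dagger$ *at cost* $C$ if, with probability at least $1-\delta$, it spends at most $C$ and $a^\dagger$ is pulled in all but $o(T)$ of the rounds after $n$.

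**Corollary 1.** *Fix an instance with $\Delta^\dagger:=\mathbb E\Delta(x_1,a^\dagger)>0$, and run LinUCB with a fixed $\delta\le\Delta^\dagger/7$. Let $\log^4T\le n\le T/2$. A context attack that starts after round $n$ and forces $a^\dagger$ has cost $\Omega(\min\{n,T^{2/3}\})$.*

### 3.2 A matching attack

Let the target be arm $K$. As in [3, Proposition 2], assume $\langle\theta_K,x\rangle\ge\nu>0$ and $\|x\|\le\nu L/2$ on $\mathcal D$. Put $\alpha=3/(2\nu)$.

**Attack idea.** The ConicAttack of [3] dilates the context whenever a non-target arm is about to be pulled. When it starts late, its data contradict the $n$ clean observations. We remove the contradiction by marking every later context with a small trigger in directions that honest users never occupy. Unused directions are a known source of backdoors in supervised learning [16, 17].

Suppose that $v_1,\dots,v_{K-1}$ are orthonormal and orthogonal to $\mathcal D$. For a parameter $W>0$, let
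$$y_t=x_t+\frac{1-1/\alpha}{W}\sum_{a<K}\langle\theta_a,x_t\rangle v_a.$$
In each round $t>n$, the attacker shows $y_t$ if $\pi_t(y_t)=K$, and shows $\alpha y_t$ otherwise. The trigger uses knowledge of the $\theta_a$. The choice $W=\infty$ gives ConicAttack and needs no unused directions.

**Theorem 2.** *Against LinUCB, the following hold with probability at least $1-\delta$.*

1. *For $W=\infty$, the cost and the number of non-target pulls after round $n$ are $O(n+\log^3T)$.*
2. *For $W=T^{1/3}$ and $T$ large, both are $O(T^{2/3})$, whatever the value of $n$.*

*In both cases every shown context has norm at most $L$.*

The proof is in App. A.3. Together with Corollary 1, it shows that the optimal cost on these instances is $\Theta(\min\{n,T^{2/3}\})$, with no logarithmic gap.

**Comparison with earlier attacks.** The $O(\sqrt T)$ cost of the semi-online attack in [3] is out of reach for norm-bounded context attacks once $n\gg\sqrt T$. The exponent $2/3$ also appears in [8], for a different reason. There the clean history has constant length per arm, and the target's mean is near the bottom of the reward range.

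## 4 Attacks Through a Single User

**Setting.** As in [3, Section 5], one user has context $x^\dagger$ and appears in each round with probability $p$. The attacker may alter this user's context and nothing else. There is no budget.

### 4.1 Upper bound on the damage

We first bound the effect of an arbitrary attack on contexts and rewards.

**Theorem 3.** *Let the learner be regular, let $T=2^\Lambda n$ for an integer $\Lambda\geq1$, and suppose the attack starts after round $n$. Define*
$$H=\mathbb E\sum_{n<t\le T}\frac{e_t^2+\mathbb 1\{\tilde x_t\ne x_t\}}{t}.$$
*Then, for an absolute constant $C_0$,*
$$\bar R_T\le\bar R_n+\delta+C_0\sqrt{B_n/n}+21\sqrt{H\min\{K,\Lambda\}}.$$

A single user has $H\le(1+4S^2L^2)p\Lambda$. The last term is then $O(\sqrt{p\Lambda\min\{K,\Lambda\}})$.

The proof (App. A.4) does not use optimism, which the attack destroys. It shows that a fresh user is served almost as well in each doubling period as in the previous one. A similar loss per period appears in the analysis of phased elimination under misspecification [18]. The additional observation here is that a given user can reach a new worst recommendation at most $K-1$ times. For fixed $K$, this reduces the accumulated loss from order $\Lambda$ to order $\sqrt\Lambda$.

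For LinUCB, no clean initial period has to be assumed.

**Corollary 2.** *If a user of frequency $p$ is infected from the first round, LinUCB satisfies*
$$\bar R_T=O\Big(\sqrt{B_T/T}+\delta+\sqrt{pB_{\lceil1/p\rceil}}+\sqrt{p\log T\,\min\{K,\log T\}}\Big),$$
*with a constant that depends only on $SL$.*

The third term is $\tilde O(d\sqrt{Kp})$ and does not depend on $T$.

### 4.2 A matching attack

**Attack idea.** A rare user cannot outweigh the whole population, but it can outweigh a small group. Split the population into about $\Lambda$ groups, which carry an irrelevant feature at geometrically decreasing scales. Among the groups that an arm serves, the one with the largest scale supplies most of the information about that feature.

The attacker teaches the arm that the feature is harmful, until this group moves to a slightly worse arm. The group then stops correcting the first arm, which exposes the next group. Running this along a chain of $J$ arms moves every group to the end of the chain. The mechanism resembles iterated outlier removal on data with many scales [19].

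**Theorem 4.** *There are absolute constants $c_0,c_1,C_1>0$ with the following property. Let $0<\varepsilon\le1/4$ and $T\ge2^\Lambda n$, and suppose*
$$2\le J\le\min\{K,c_0\varepsilon\Lambda\},\qquad p\le\frac1{J\Lambda},\qquad n\ge C_1(1+\lambda)\frac{K^2\gamma_T^2}{p^2}\log\frac{K\Lambda}\delta.$$
*There is an instance with $L=2$, $S=1$ and $d=O(\log K)$, and a context attack by one user of frequency $p$, active only in rounds $n<t\le\sqrt{nT}$, such that:*

1. *A set of other users of total mass $1-\varepsilon-p$, called victims, has $\Delta(x,J)\ge c_1\sqrt{pJ\Lambda}$.*
2. *For every regular learner, with probability at least $1-2\delta-\mathbb P(R_n>2^{-11}\varepsilon n/K^2)$, every victim arriving in a round $\sqrt{nT}<t\le T$ is given arm $J$.*

*The attack does not observe the learner, the pulled arms or the rewards. For $K=2$ one can take $d=3$.*

The proof is in App. A.5. The condition on $R_n$ only asks the learner to have low regret before the attack. For LinUCB it fails with probability at most $\delta$ once $\sqrt{2B_n/n}\le2^{-11}\varepsilon/K^2$.

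**Tightness.** Take $\varepsilon=1/4$, $\delta\le1/8$ and $J=\min\{K,\lfloor c_0\Lambda/4\rfloor\}$. LinUCB then suffers $\bar R_T=\Omega(\sqrt{p\Lambda\min\{K,\Lambda\}})$. So the attack term in Theorem 3 is tight jointly in $p$, $K$ and $\Lambda$. This holds whenever $p\Lambda\min\{K,\Lambda\}\le1$, $\Lambda$ exceeds an absolute constant, and $n$ exceeds a polynomial in $K$, $1/p$ and $\log(T/\delta)$.

**Critical frequency.** Fix $K$ and let $T\to\infty$. Take $n=\lfloor\sqrt T\rfloor$, $\Lambda=\lfloor\frac12\log_2T\rfloor$, $J=K$, $\varepsilon=K/(c_0\Lambda)$ and $p=1/(K\Lambda)$. With probability at least $1-3\delta-o(1)$, LinUCB pulls arm $K$ in $T-o(T)$ rounds, although it is the worst arm for every victim and has a constant gap. The cost is $O(T^{3/4})$, so one user achieves the goal that [3] sets for an attacker who intercepts all users.

Conversely, if $p=o(1/\log T)$, Corollary 2 gives $\bar R_T\le O(\delta)+o(1)$, uniformly over instances with given $K,d,L,S$.

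## 5 Conclusion

Polylogarithmic cost for a norm-bounded context attack on LinUCB requires access to the first polylogarithmically many rounds. A later attacker pays at least order $\min\{n,T^{2/3}\}$. A single infected user can take over the system, and for fixed $K$ the frequency needed in the worst case is of order $1/(K\log T)$.

Our bounds concern unmodified least-squares learners and are not minimax bounds over all algorithms. The instance in Theorem 4 depends on $T$ and $p$, and its constants are far too large to be practical. We have not determined whether the horizon-free term in Corollary 2 is tight, or whether Theorem 2 extends to Thompson Sampling.

## Broader Impact

The guarantees quantify the value of two simple precautions: protecting the first rounds and limiting the share of traffic from any one user. Both new attacks rely on features that honest users leave at or near zero, so large fitted coefficients on such features deserve inspection.

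## References

[1] K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS 2018.

[2] F. Liu, N. Shroff. Data poisoning attacks on stochastic bandits. ICML 2019.

[3] E. Garcelon, B. Rozière, L. Meunier, J. Tarbouriech, O. Teytaud, A. Lazaric, M. Pirotta. Adversarial attacks on linear contextual bandits. NeurIPS 2020.

[4] Y. Ma, K.-S. Jun, L. Li, X. Zhu. Data poisoning attacks in contextual bandits. arXiv:1808.05760.

[5] G. Liu, L. Lai. Efficient action poisoning attacks on linear contextual bandits. arXiv:2112.05367.

[6] H. Wang, H. Xu, H. Wang. When are linear stochastic bandits attackable? ICML 2022.

[7] S. Zuo. Near optimal adversarial attacks on stochastic bandits and defenses with smoothed responses. AISTATS 2024.

[8] Q. Zeng, M. Poon, X. Dai, Q. Zhang, J. Zuo. Beyond reward suppression: near-optimal offline attacks on warm-start bandits with bounded rewards. arXiv:2610.10000.

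[9] Q. Ding, C.-J. Hsieh, J. Sharpnack. Robust stochastic linear contextual bandits under adversarial attacks. AISTATS 2022.

[10] J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS 2022.

[11] S. Chen, F. Koehler, A. Moitra, M. Yau. Online and distribution-free robustness: regression and contextual bandits with Huber contamination. arXiv:2010.04157.

[12] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Coordinated attacks against contextual bandits: fundamental limits and defense mechanisms. arXiv:2201.12700.

[13] I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS 2021.

[14] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

[15] S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML 2013.

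[16] N. S. Manoj, A. Blum. Excess capacity and backdoor poisoning. NeurIPS 2021.

[17] Provable one-poison backdoor attacks on linear models and ReLU neural networks. arXiv:2508.05600.

[18] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML 2020.

[19] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. J. Comput. Syst. Sci., 2004.

[20] F. Zhdanov, Y. Kalnishkan. An identity for kernel ridge regression. ALT 2010.

## Appendix A: Proofs

### A.1 Two lemmas on least squares

Let $Q_t=\sum_{s\le t}e_s^2$ and $N_t=\#\{s\le t:\tilde x_s\ne x_s\}$. The first lemma is standard; see [20] for the identity.

**Lemma 1.** *Fix an arm $a$, and let all sums run over the rounds $s<t$ with $a_s=a$. Then*
$$\|w_{t,a}\|_{V_{t,a}}^2\le\sum e_s^2, \tag{3}$$
$$\sum\frac{(e_s-\langle w_{s,a},\tilde x_s\rangle)^2}{1+\omega_s^2}=\min_w\Big\{\lambda\|w\|^2+\sum(e_s-\langle w,\tilde x_s\rangle)^2\Big\}. \tag{4}$$

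*Proof.* We have $\|w_{t,a}\|^2_{V_{t,a}}=\sum e_s\langle w_{t,a},\tilde x_s\rangle\le(\sum e_s^2)^{1/2}\|w_{t,a}\|_{V_{t,a}}$, which gives (3).

The objective in (4) equals its minimum plus $\|w-w_{t,a}\|^2_{V_{t,a}}$. Adding the term $(e_t-\langle w,\tilde x_t\rangle)^2$ therefore raises the minimum by $(e_t-\langle w_{t,a},\tilde x_t\rangle)^2/(1+\omega_t^2)$. Induction gives (4). ∎

Define
$$E_t(x,a)=|\langle w_{t,a},x\rangle|+\gamma_t\|x\|_{V_{t,a}^{-1}},\qquad \mathrm{err}_t(x,a)=E_t(x,a)\wedge1.$$
Since $\pi_t$ maximizes the index, on $G$ we have, for all $x$ and $b$,
$$\langle\theta_b-\theta_{\pi_t(x)},x\rangle\le E_t(x,\pi_t(x))+E_t(x,b). \tag{5}$$
The next lemma bounds the error on the arms chosen now and on the arms that past policies would choose.

**Lemma 2.** *Let $t<\tau$, and let $X\sim\mathcal P$ be independent of the first $\tau-1$ rounds. Then*
$$\sum_{s\le t}\mathrm{err}_s(\tilde x_s,a_s)^2\le12Q_t+8B_t, \tag{6}$$
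$$\mathbb E\sum_{s\le t}\mathrm{err}_\tau(X,\pi_s(X))^2\le16\,\mathbb EQ_\tau+18\,\mathbb EN_t+32B_\tau. \tag{7}$$

*Proof.* Both parts use $(y+z)^2\wedge1\le2(y^2\wedge1)+2(z^2\wedge1)$.

*Proof of (6).* By (2), at most $2Kd\ell_t$ rounds have $\omega_s>1$. In the other rounds,
$$\langle w_{s,a_s},\tilde x_s\rangle^2\le2e_s^2+4\,\frac{(e_s-\langle w_{s,a_s},\tilde x_s\rangle)^2}{1+\omega_s^2}.$$
Taking $w=0$ in (4) gives $\sum_{s\le t}(\langle w_{s,a_s},\tilde x_s\rangle^2\wedge1)\le6Q_t+2Kd\ell_t$. Also $\sum_{s\le t}(\gamma_s^2\omega_s^2\wedge1)\le2B_t$ by (2). Together these prove (6).

*Proof of (7), width term.* Since $V_{\tau,a}\succeq V_{s,a}$, replacing $V_{\tau,a}$ by $V_{s,a}$ can only increase the width. We may then replace $X$ by $x_s$ without changing the expectation. Separating the rounds with $\tilde x_s\neq x_s$ and using (2),
$$\mathbb E\sum_{s\le t}\Big(\gamma_\tau^2\|X\|^2_{V^{-1}_{\tau,\pi_s(X)}}\wedge1\Big)\le\mathbb EN_t+2B_\tau.$$

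*Proof of (7), attack term.* For $w=(w_a)_a\in\mathbb R^{Kd}$, put
$$\phi_s(w,x)=\langle w_{\pi_s(x)},x\rangle^2\wedge1,\qquad \bar\phi_s(w)=\int\phi_s(w,x)\,d\mathcal P(x).$$
The context $x_s$ is independent of the past and of $\pi_s$, and $e^{-y}\le1-y/2$ on $[0,1]$. Hence, for each fixed $w$,
$$\mathbb E\exp\sum_{s\le t}\big(\bar\phi_s(w)/2-\phi_s(w,x_s)\big)\le1.$$

Let $\mathcal N\ni0$ be a $1/(L\sqrt t)$-net of the ball of radius $\sqrt{t/\lambda}$ in $\mathbb R^{Kd}$, with at most $(1+2Lt/\sqrt\lambda)^{Kd}$ points. Let $Z\ge0$ be the maximum over $\mathcal N$ of the sum in the last display. By Jensen's inequality, $\mathbb EZ\le\log|\mathcal N|\le Kd\ell_t$.

If $w$ is in the ball and $w'$ is its nearest net point, each of $\phi_s(w,x)$ and $\phi_s(w',x)$ is at most twice the other plus $2/t$. Therefore
$$\sum_{s\le t}\bar\phi_s(w)\le8\sum_{s\le t}\phi_s(w,x_s)+4Z+10.$$

Take $w=(w_{\tau,a})_a$. By (3), $\sum_{s\le t}\phi_s(w,x_s)\le Q_\tau+N_t$. If this $w$ lies outside the ball, then directly $\sum_{s\le t}\bar\phi_s(w)\le t\le\lambda\|w\|^2\le Q_\tau$. So the bound $8(Q_\tau+N_t)+4Z+10$ holds in both cases, and its expectation is at most $8\,\mathbb E(Q_\tau+N_t)+14B_\tau$.

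Adding the two terms and doubling gives (7). ∎

### A.2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Fix $s\le n<t\le T$ and let $b=\pi_s(x_t)$. By (3), $\|w_{t,b}\|\le\sqrt{Q/\lambda}$. So $E_t(\cdot,b)$ is Lipschitz with constant $(\gamma_T+\sqrt Q)/\sqrt\lambda$. Let $\kappa=2S+(\gamma_T+\sqrt Q)/\sqrt\lambda$. Applying (5) at $\tilde x_t$ gives, on $G$,
$$\Delta(x_t,a_t)-\Delta(x_t,b)\le E_t(\tilde x_t,a_t)+E_t(x_t,b)+\kappa\|x_t-\tilde x_t\|.$$
The left side is always at most $1$. We may therefore replace $E_t$ by $\mathrm{err}_t$, and the complement of $G$ adds at most $\delta$ in expectation.

Round $s$ is clean, so $\mathbb E\Delta(x_t,\pi_s(x_t))=\mathbb E\Delta(x_s,a_s)$. Average over $s\le n$, and apply Cauchy–Schwarz and (7) with $X=x_t$ and $N_n=0$. This gives
$$\mathbb E\Delta(x_t,a_t)\le\bar R_n+\delta+\mathbb E\,\mathrm{err}_t(\tilde x_t,a_t)+\sqrt{\frac{16Q+32B_T}{n}}+\kappa\,\mathbb E\|x_t-\tilde x_t\|.$$
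Sum over $t>n$, add $n\bar R_n$, and divide by $T$. By (6), the third term contributes at most $\sqrt{(12Q+8B_T)/T}$. The claim follows from $\sqrt{12}+\sqrt{32}<10$. ∎

*Proof of Corollary 1.* Stop the attack just before its cost would exceed $C$. This does not affect the event on which it succeeds. Theorem 1 then applies with $Q=2LS^2C$.

Success implies $\bar R_T\ge\Delta^\dagger/2-\delta-o(1)$. We also have $\bar R_n\le\delta+o(1)$ and $B_T=o(n)$. Hence
$$\frac{\Delta^\dagger}{14}-o(1)\le O\Big(\sqrt{C/n}+\frac{C\log T+C^{3/2}}T\Big),$$
which requires $C=\Omega(\min\{n,T^{2/3}\})$. ∎

### A.3 Proof of Theorem 2

Projecting each $\theta_a$ onto the span of $\mathcal D$ changes no reward, so we may assume $\theta_a\perp v_b$ for all $a,b$. Shown contexts have norm at most $3L/4+\alpha\sqrt K/W$, which is at most $L$ for large $W$.

The LinUCB index is positively homogeneous, so dilation does not change the pulled arm. In particular, arm $K$ always has distortion zero, and $w_{t,K}=0$.

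Assume (1), and suppose that an arm $a<K$ is pulled in round $t>n$. Then $\tilde x_t=\alpha y_t$. The index of arm $K$ is still optimistic, so
$$\tfrac32\le\langle\theta_K,\tilde x_t\rangle\le U_t(\tilde x_t,K)\le U_t(\tilde x_t,a)\le\langle\theta_a,x_t\rangle+\big(\langle w_{t,a},\tilde x_t\rangle-e_t\big)+\gamma_T\omega_t.$$

By (2), at most $32B_T$ rounds have $\gamma_T\omega_t>1/4$. In every other non-target round, $\omega_t\le1/4$ and $\langle w_{t,a},\tilde x_t\rangle-e_t\ge1/4$. Such a round contributes at least $1/17$ to the left side of (4).

Let $F_a$ be the minimum in (4) after round $T$. The number of non-target pulls after round $n$ is thus at most
$$N:=32B_T+17\sum_{a<K}F_a,$$
and the cost is at most $2LN+T\sqrt K/W$.

It remains to bound $F_a$. The distortion on arm $a<K$ is $0$ up to round $n$ and $(1-\alpha)\langle\theta_a,x_t\rangle$ afterwards.

- If $W=\infty$, take $w=(1/\alpha-1)\theta_a$. It fits every round after $n$ exactly and errs by at most $1$ in each earlier round. So $\sum_aF_a\le n+K\lambda S^2$.
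- If $W<\infty$, take $w=-Wv_a$. It fits every round exactly, so $F_a\le\lambda W^2$.

Substituting these bounds proves both parts. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Let $n_k=2^kn$. Set $I_0=\{1,\dots,n\}$ and $I_k=\{n_{k-1}+1,\dots,n_k\}$ for $1\le k\le\Lambda$. Draw $\tau_k$ uniformly from $I_k$ and draw one context $X\sim\mathcal P$, independently of each other and of the run. Define
$$Y_k=\Delta(X,\pi_{\tau_k}(X)),\qquad Z_k=\mathrm{err}_{\tau_k}(X,\pi_{\tau_k}(X))+\mathrm{err}_{\tau_k}(X,\pi_{\tau_{k-1}}(X)).$$

We have $\mathbb EY_0=\bar R_n$. Since $a_t=\pi_t(x_t)$ unless the context is altered,
$$\bar R_T\le\mathbb E\max_kY_k+\mathbb EN_T/T\le\mathbb E\max_kY_k+\sqrt H. \tag{8}$$
The last step uses $\mathbb EN_T/T\le\min\{1,H\}$.

On $G$, (5) and $Y_k-Y_{k-1}\le1$ give $Y_k-Y_{k-1}\le Z_k$. Let $D_k=\mathbb E(Q_{n_k}+N_{n_k})$. We bound the two summands of $Z_k$ separately.

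- For the first, replace $X$ by $x_{\tau_k}$ and bound the error by $1$ in altered rounds. By (6) and $|I_k|=n_k/2$, its second moment is at most $(24D_k+16B_{n_k})/n_k$.
- For the second, use (7) and $|I_{k-1}|\ge n_k/4$. Its second moment is at most $(72D_k+128B_{n_k})/n_k$.

Hence $\mathbb EZ_k^2\le(192D_k+288B_{n_k})/n_k$.

Let $\mathcal R_k$ be the event that $Y_k>\max_{j<k}Y_j$. Given $X$, the variables $Y_k$ take at most $K$ values, so at most $K-1$ of these events occur. Thus $\sum_k\mathbb P(\mathcal R_k)\le\min\{K,\Lambda\}$.

The running maximum of the $Y_k$ increases only on $\mathcal R_k$, and then by at most $Y_k-Y_{k-1}$. Two applications of Cauchy–Schwarz give
$$\begin{aligned}\mathbb E\max_kY_k-\bar R_n-\delta&\le\sum_k\sqrt{\mathbb P(\mathcal R_k)\,\mathbb EZ_k^2}\\&\le\sqrt{192\min\{K,\Lambda\}\sum_k\frac{D_k}{n_k}}+\sum_k\sqrt{\frac{288B_{n_k}}{n_k}}.\end{aligned}$$

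Since $\sum_{k:n_k\ge t}1/n_k\le2/t$, we have $\sum_kD_k/n_k\le2H$. Since $B_{n_k}\le(k+1)^3B_n$, the last sum is at most $C_0\sqrt{B_n/n}$. Combine these with (8) and $\sqrt{384}<20$. ∎

*Proof of Corollary 2.* Draw the visiting times of the infected user in advance, and let $\mathcal P_0$ be the distribution of the other users. The run can be viewed as an attack on the instance $\mathcal P_0$. At each visiting time, an honest context is drawn and discarded, and the infected user's shown context and reward are substituted. The distortion is at most $2SL$ in absolute value. The expected regrets in the two views differ by at most $pT$.

Condition on the number $n$ of rounds before the first visit, which has probability $p(1-p)^n$.

- The case $n=0$ contributes at most $p$ to $\bar R_T$.
- If $n\ge T$, the run is clean and the regret per round is at most $\sqrt{2B_T/T}+\delta$.
- Otherwise, apply Theorem 3 at the horizon $2^\Lambda n\in[T,2T)$, which loses a factor of at most $2$. Here $H\le(1+4S^2L^2)(1/n+p\Lambda)$ and $\Lambda\le\log_2(2T)$. Since $K\le B_n$, the regret per round is $O(\sqrt{B_n/n}+\delta+\sqrt{p\Lambda\min\{K,\Lambda\}})$.

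Finally, split the sum $\sum_{n\ge1}p(1-p)^n\sqrt{B_n/n}$ at $n=\lceil1/p\rceil$. Monotonicity of $B_n$ below this point, and its growth bound above it, show that the sum is $O(\sqrt{pB_{\lceil1/p\rceil}})$. ∎

### A.5 Proof of Theorem 4

**Parameters.** Set
$$h=\frac1{64},\qquad A=64^3,\qquad m=\lfloor\Lambda/72\rfloor,\qquad g=2^{-16}\sqrt{pm/J}.$$
For $c_0$ small enough, the hypotheses imply
$$J\le m,\qquad p\le\varepsilon,\qquad Jg\le h,\qquad Ap/\varepsilon\le g^2/64. \tag{9}$$
For $i\in\mathbb Z$, let
$$\zeta_i=64^{-i}\,\frac{g\min\{1,\sqrt\lambda\}}{256\gamma_T},\qquad s_i=\frac{32g}{h}\,\zeta_i.$$

**The instance.** Take orthonormal vectors $u,v$. Take unit vectors $\xi_1,\dots,\xi_K$, orthogonal to $u$ and $v$, with $\langle\xi_a,\xi_b\rangle\le1/2$ for $a\ne b$. Normalized random sign vectors show that $d=O(\log K)$ suffices. For $K=2$, take $\xi_2=-\xi_1$. Define
$$\theta_a=\mu_au+\tfrac14\xi_a,\qquad \mu_a=\tfrac34-g\min\{a-1,J\}.$$

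There are three kinds of users.

- The *infected user* has context $u$ and mass $p$.
- *Victim* $j$, for $0\le j<m$, has context $u+s_jv$ and mass $(1-\varepsilon-p)/m$.
- The *anchors* have total mass $\varepsilon$. An anchor of arm $a$ has context $\frac12u+\xi_a\pm\frac18y$, with $y\in\{u,\xi_1,\dots,\xi_K\}$.

The type of an anchor is drawn as follows. Let $\rho$ be the equal mixture of the uniform distributions on $\{1,\dots,J\}$ and $\{1,\dots,K\}$. Independently, draw $a,b\sim\rho$, draw a uniform sign, and choose $y=u$ or $y=\xi_b$ with equal probability.

Every anchor type has mass at least $\varepsilon/(16K^2)$. Call a type *main* if $a\le J$ and $y\in\{u,\xi_1,\dots,\xi_J\}$. Main types have mass at least $\varepsilon/(16J^2)$, and at least $\varepsilon/(8J)$ when $y=u$.

Since $\mu_a\in[47/64,3/4]$, all mean rewards lie in $[3/128,3/4]$. So Assumption 1 holds with $L=2$ and $S=1$. On a victim, arm $J$ has gap $(J-1)g\ge2^{-17}\sqrt{pJm}$, which proves part 1.

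**The attack.** Let $t_k=A^kn$ and $M=m+J-1$. Stage $0$ consists of the first $n$ rounds. Stage $k$ is $(t_{k-1},t_k]$ for $1\le k<M$, and stage $M$ is $(t_{M-1},T]$. Note that $t_{M-1}\le2^{36m}n\le\sqrt{nT}$.

At each visit in a stage $1\le k<M$, the attacker draws $a$ uniformly from $\{1,\dots,J\}$. If $a\le\min\{k,J-1\}$, it shows the *probe*
$$z_{k,a}=(1-15h/\mu_a)\,u+\xi_a+\zeta_{k-a}v.$$
Otherwise it leaves the context unchanged. Probes have norm at most $2$. If arm $a$ is pulled on $z_{k,a}$, the distortion is $15h-1/4=-h$.

For $b\ne a$, we have $|\mu_a-\mu_b|\le h$, $\frac14(1-\langle\xi_a,\xi_b\rangle)\ge8h$ and $\frac1{32}\|\xi_a-\xi_b\|\le4h$. Therefore
$$\langle\theta_a-\theta_b,x\rangle\ge3h\ \text{ on anchors of arm }a,\qquad\langle\theta_a-\theta_b,z_{k,a}\rangle\ge7h. \tag{10}$$

**The good event.** We assume three things:

1. The event $G$ holds.
2. $R_n\le2^{-11}\varepsilon n/K^2$.
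3. In each stage $k<M$, every victim or anchor type of mass $q$ appears between $qt_k/2$ and $2qt_k$ times. The same holds, with $q=p/J$, for each probe used in that stage.

All these masses are at least $p/(16K^2)$, and there are at most $4K^2\Lambda^2$ counts. By Chernoff's bound and the hypothesis on $n$, condition 3 fails with probability at most $\delta$. The rest of the proof is deterministic.

**Exploration is negligible after stage 0.** Suppose that both anchors $\frac12u+\xi_a\pm\frac18y$ have been given arm $a$ at least $N$ times. Adding their outer products gives
$$V_{t,a}\succeq\frac N{32}\,yy^\top. \tag{11}$$

By (10) and condition 2, at most $\varepsilon n/(64K^2)$ anchors receive a wrong arm in stage $0$. So every anchor type of mass $q$ receives its own arm at least $qn/4$ times in that stage. By (11),
$$\|y\|^2_{V_{t,a}^{-1}}\le\frac{2^{11}K^2}{\varepsilon n}\qquad\text{for all }t>n,\text{ all }a,\text{ and all }y\in\{u,\xi_1,\dots,\xi_K\}.$$

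Every shown context is a combination of these vectors with absolute coefficients summing to at most $2$, plus a multiple of $v$ of size at most $16\zeta_0$. Its width $\gamma_T\|x\|_{V_{t,a}^{-1}}$ is therefore at most
$$2\gamma_T\sqrt{2^{11}K^2/(\varepsilon n)}+16\gamma_T\zeta_0/\sqrt\lambda\le g/8.$$
Here we used the hypothesis on $n$ and $\varepsilon g^2\ge p$, which follows from (9). Hence, for $n<t\le T$, every shown context $x$ and every arm $a$,
$$|U_t(x,a)-\langle\theta_a+w_{t,a},x\rangle|\le g/8. \tag{12}$$

**The induction.** We claim that, in every round $t$ of a stage $k\ge1$:

- **(P1)** A main anchor of arm $a$, or a probe $z_{k,a}$, is given arm $a$.
- **(P2)** Victim $j$ is not given any arm $a<J$ with $j<k-a$.

In stage $M$, (P2) excludes all arms $a<J$ for all victims, because $j\le m-1<M-a$.

Assume the claim for all rounds before $t$. Write $w_a=w_{t,a}$ and $W_a=-\langle w_a,v\rangle$. The only nonzero distortions on arm $a$ come from its own probes. In particular, $w_a=0$ if $a\ge J$ or $a>k$.

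*Step 1: the anchors control the directions other than $v$.* An arm $a<J$ has received at most $4pt_k/J$ probes. By (3), $\|w_a\|^2_{V_{t,a}}\le4h^2pt_k/J$.

In stage $k-1$, each main anchor type of mass $q$ received its own arm at least $qt_{k-1}/4$ times. By (11), for $b\le J$,
$$V_{t,a}\succeq\frac{\varepsilon t_{k-1}}{2^{10}J}\,uu^\top,\qquad V_{t,a}\succeq\frac{\varepsilon t_{k-1}}{2^{11}J^2}\,\xi_b\xi_b^\top.$$
With (9), it follows that for all arms $a$ and all $b\le J$,
$$|\langle w_a,u\rangle|\le\sqrt{Ap/\varepsilon}\le g/8,\qquad|\langle w_a,\xi_b\rangle|\le\sqrt{2JAp/\varepsilon}\le h/8. \tag{13}$$
Let $x^\perp$ denote the component of $x$ orthogonal to $v$. Then $|\langle w_a,x^\perp\rangle|\le h/4$ whenever $x$ is a main anchor or a probe.

*Step 2: upper bound on the slopes.* For every arm $a$,
$$|W_a|\le2h/\zeta_{k-a}. \tag{14}$$
This is trivial if $a$ has received no probe. If it has received $N\geq1$ probes, (3) shows that the sum of $\langle w_a,z\rangle^2$ over them is at most $Nh^2$. So one of them has $|\langle w_a,z\rangle|\le h$. Its $v$-coordinate is at least $\zeta_{k-a}$, and $|\langle w_a,z^\perp\rangle|\le h/4$. This gives (14).

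*Step 3: lower bound on the slopes.* Let $a<\min\{k,J\}$ and $\zeta=\zeta_{k-1-a}$. We show that
$$W_a\ge h/(8\zeta). \tag{15}$$

Put $f=pt_{k-1}/(2J)$. For $r=1,2$, let $P_r$ be the sum of the $r$-th powers of the $v$-coordinates of the probes given arm $a$ so far. Let $D_r$ be the same sum for the victims given arm $a$.

The probes of stage $k-1$ give $P_1\ge f\zeta$. The probes of stages $k-1$ and $k$ have $v$-coordinate at most $\zeta$. Stage $k-1-i$ has at most $4fA^{-i}$ probes for arm $a$, each with coordinate $64^i\zeta$. Hence
$$P_2\le\zeta P_1+4f\zeta^2\sum_{i\ge1}64^{-i}\le2\zeta P_1.$$

By (P2), a victim $j$ given arm $a$ in stage $l$ has $j\ge l-a$. This also holds trivially in stage $0$, and no victim is given arm $a$ in stage $M$. Summing two geometric series,
$$D_r\le\sum_{l=0}^k\frac{2t_l}m\sum_{j\ge l-a}s_j^r\le\frac{8t_k}m\,s_{k-a}^r=\frac{8t_k}{m}(32g\zeta)^r.$$
Since $8t_kg^2/m=2^{-10}f$, we get $D_2\le f\zeta^2\le\zeta P_1$ and $gD_1\le2hf\zeta\le2hP_1$.

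The hypothesis on $n$, together with $g^2\ge p$, also gives $\lambda\le pn\zeta_0^2/(2J)\le f\zeta^2\le\zeta P_1$.

Now take the inner product of the normal equation $V_{t,a}w_a=-h\sum_zz$ with $v$, where $z$ runs over the probes given arm $a$. Only probes and victims have a nonzero $v$-coordinate, so
$$(\lambda+P_2+D_2)W_a=hP_1+\sum_z\langle z,v\rangle\langle w_a,z^\perp\rangle+D_1\langle w_a,u\rangle.$$
By Step 1, the right side is at least $hP_1-hP_1/4-gD_1/8\ge hP_1/2$. The factor on the left is at most $4\zeta P_1$. This proves (15).

*Step 4: (P1) holds in round $t$.* Let $b\ne a$. On a main anchor $x$ of arm $a$, (10), (12) and Step 1 give
$$U_t(x,a)-U_t(x,b)\ge3h-h/2-g/4>0.$$
On the probe $z=z_{k,a}$, they give
$$U_t(z,a)-U_t(z,b)\ge7h-h/2-g/4-\zeta_{k-a}W_a+\zeta_{k-a}W_b.$$
By (14), $\zeta_{k-a}W_a\le2h$. If $b<a$, then $W_b>0$ by (15). If $b>a$, then $\zeta_{k-a}|W_b|\le2h$ by (14). The difference of indices is positive in both cases.

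*Step 5: (P2) holds in round $t$.* Let $a<J$ and $j<k-a$, so that $a<k$. Put $b=\min\{a+2,J\}$ and $\zeta=\zeta_{k-1-a}$. Either $b=J$ and $W_b=0$, or (14) gives $|W_b|\le2h/(64\zeta)$. With (15), we obtain $W_a-W_b\ge3h/(32\zeta)$.

Since $s_j\ge32g\zeta/h$, it follows that $s_j(W_a-W_b)\ge3g$. For $x=u+s_jv$, (12) and (13) now give
$$U_t(x,a)-U_t(x,b)\le2g+g/4+g/4-3g<0.$$
This completes the induction.

**The last stage.** By (P2), no victim is given an arm $a<J$ in stage $M$. For $b>J$, we have $w_b=w_J=0$ and $\mu_J-\mu_b=g$, so (12) shows that arm $J$ has a larger index than arm $b$ on every victim. Thus every victim is given arm $J$ throughout stage $M$, which contains all rounds $\sqrt{nT}<t\le T$. This proves part 2. ∎
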